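# A Short Proof of Expert Recovery from Vague Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In imitation learning from vague feedback, an annotator sorts pairs of demonstrations into two datasets, correctly when exactly one of the two is an expert demonstration and at random otherwise. The main theorem of Cai, Zhang, Chiang, and Sugiyama (2023) recovers the expert and non-expert occupancy measures from these datasets when the expert ratio is known. We give a simpler proof based on one observation: an annotator who inspects only the first demonstration of each pair produces data with the same distribution. This yields two equations with one unknown each, from which all four identities of the theorem can be read off. The proof uses no outside result. As a supplement, we correct a hypothesis in the same paper's estimation error bound and prove the corrected statement with its printed constants.

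## 1 Introduction

Imitation learning (IL) trains an agent from demonstrations, often by matching its occupancy measure to that of an expert [2]. When expert and non-expert demonstrations are mixed, the expert's occupancy measure must first be extracted from the available supervision.

Cai et al. [1] studied this task under *Vaguely Pairwise Imitation Learning (VPIL)*, where the only supervision is a comparison that is uninformative for two demonstrations of the same kind. The resulting datasets $\Gamma^+$ and $\Gamma^-$ are both contaminated. Their main theorem [1, Theorem 2] identifies the contamination and removes it. Both their algorithm COMPILER and their estimator of the expert ratio rest on this theorem.

The original argument computes how much expert and non-expert data each dataset receives. This gives two coupled equations, which must then be solved. In this work, we change how ties are broken so that the equations are never coupled. Each dataset becomes a mixture of *one* clean source and the unsorted pool, and the pool is observable as the average of the two datasets.

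In Section 3, we describe the model. In Section 4, we state the recovery theorem in full and compare our proof with the earlier routes. In Section 5, we treat the estimation error bound [1, Theorem 3]. Our claim of a simpler proof concerns the recovery theorem, which is independent of Section 5.

## 2 Related Work

The closest work is [1], to which the model and the recovery theorem are due. Recovering two distributions from two mixtures is also the basis of unlabeled-unlabeled classification [3], and [4] developed a general framework for such decontamination. For a different pairwise comparison model, [5] computed the two marginals and then solved for the class-conditional distributions.

A sorted pair can also be studied through concomitants of order statistics [6]. In regression, [7, Lemma 1] expressed the winner and loser distributions as rank-weighted versions of the pool and noted that they average to the pool. We use the same averaging identity. Subtracting an observable component from a mixture is familiar from positive-unlabeled learning [8], and on the labels alone our sorting rule is the usual short-circuit evaluation of OR and AND. Our contribution is to apply that rule to whole trajectories, which separates the two unknown distributions. We have not seen this argument in earlier work.

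The bound in Section 5 has a precursor in [9] and uses standard Rademacher tools [10, 11]. The one-sided stability of the empirical Rademacher complexity is known and was used to improve constants in [12]. Applying McDiarmid's inequality to a Lipschitz envelope is also a known device [13].

## 3 Preliminaries and Problem Setting

We first fix notation and then recall the data collection process of [1].

### 3.1 Preliminaries

**Occupancy Measure.** Fix a discount factor $\gamma\in(0,1)$. A trajectory $\tau=((s_t,a_t))_{t\ge0}$ defines the probability measure
$$\widehat p_\tau=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{(s_t,a_t)}$$
on the state-action space. The normalized occupancy measure of a policy $\pi$ is $p_\pi=\mathbb E_{\tau\sim\pi}[\widehat p_\tau]$. All identities between occupancy measures below are identities of measures. On a discrete space they hold at every $(s,a)$.

### 3.2 Vaguely Pairwise Imitation Learning

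**Demonstration Pool.** A draw from the pool carries a hidden label, which is *expert* with probability $\alpha\in(0,1]$ and *non-expert* otherwise. The conditional means of $\widehat p_\tau$ given these labels are $p_{\pi_{\mathsf E}}$ and $p_{\pi_{\mathsf{NE}}}$. The non-expert source may be any mixture of policies. The pool therefore has occupancy measure
$$\bar p=\alpha p_{\pi_{\mathsf E}}+(1-\alpha)p_{\pi_{\mathsf{NE}}}.\tag{1}$$

**Pairwise Datasets.** The annotator receives two independent draws $\tau,\tau'$. If their labels differ, the expert trajectory goes to $\Gamma^+$ and the other to $\Gamma^-$. If the labels tie, a fair coin decides which goes where. This is repeated independently.

Let $\widehat p_{\pi_\pm}$ be the average of $\widehat p_\tau$ over $\tau\in\Gamma^\pm$, and let $p_{\pi_\pm}=\mathbb E[\widehat p_{\pi_\pm}]$.

## 4 Recovering the Expert with Known $\alpha$

In this section, we state the main theorem and explain what the new proof saves.

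**Theorem 1** (Theorem 2 of [1])**.** *For the datasets of Section 3.2,*
$$\begin{cases}p_{\pi_+}=(2\alpha-\alpha^2)\,p_{\pi_{\mathsf E}}+(1-\alpha)^2\,p_{\pi_{\mathsf{NE}}},\\ p_{\pi_-}=\alpha^2\,p_{\pi_{\mathsf E}}+(1-\alpha^2)\,p_{\pi_{\mathsf{NE}}},\end{cases}\tag{2}$$
*and*
$$\begin{cases}p_{\pi_{\mathsf E}}=\frac{1+\alpha}{2\alpha}\,p_{\pi_+}-\frac{1-\alpha}{2\alpha}\,p_{\pi_-},\\ p_{\pi_{\mathsf{NE}}}=-\frac{\alpha}{2(1-\alpha)}\,p_{\pi_+}+\frac{2-\alpha}{2(1-\alpha)}\,p_{\pi_-}.\end{cases}\tag{3}$$
*The last identity is asserted whenever it is defined, that is, for $\alpha<1$.*

The proof is in Appendix A.1. It sorts each pair by the label of its first trajectory alone. The second trajectory is never inspected, so it remains an ordinary draw from the pool.

**Comparison with Earlier Proofs.** The proof in [1] conditions on the label of the winning trajectory and then on three types of pair. A second calculation of the same kind is needed for $\Gamma^-$. These steps can be shortened by noting that the winner is non-expert exactly when both draws are, and the loser is expert exactly when both are. One can also adapt the rank formula of [7] to ties.

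Each of these routes leads to (2), where both unknowns occur in both equations. To reach (3), one must still solve this system. Its determinant $2\alpha(1-\alpha)$ vanishes at the admissible value $\alpha=1$.

Our argument computes no pair probabilities or rank weights and inverts no matrix. It treats both datasets at once, and the expert formula needs no separate case at $\alpha=1$. It also shows that the coin need not be fair: any tie-breaking rule that depends only on the labels and on independent randomness gives the same result.

## 5 Estimation Error of COMPILER

We now turn to the finite-sample result of [1]. Fix a policy $\pi_\theta$ and a dataset $\Gamma^\theta$ of independent trajectories from it, with empirical occupancy measure $\widehat p_{\pi_\theta}$. For $k\in\{\theta,-,+\}$, write $n_k=|\Gamma^k|$, and set
$$(c_\theta,c_-,c_+)=(2\alpha,1-\alpha,1+\alpha),\qquad \phi_\theta(u)=\phi_-(u)=\log u,\qquad\phi_+(u)=\log(1-u).$$
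For discriminators $D_w$, $w\in\mathcal W$, the population and empirical objectives are
$$V(w)=\sum_k c_k\,\mathbb E_{p_{\pi_k}}[\phi_k(D_w)],\qquad \widehat V(w)=\sum_k c_k\,\mathbb E_{\widehat p_{\pi_k}}[\phi_k(D_w)].$$
Let $w^*$ and $\widehat w$ be their respective maximizers. As usual, suprema are assumed measurable.

**Rademacher Complexity.** The complexity of a dataset of trajectories is not spelled out in [1]. We use
$$\mathcal R_k=\mathbb E\Big[\sup_w\frac1{n_k}\sum_{i=1}^{n_k}\sigma_iD_w(x_i)\ \Big|\ \Gamma^k\Big],$$
where the $\sigma_i$ are independent uniform signs and each $x_i$ is drawn independently from $\widehat p_{\tau_i}$, $\tau_i\in\Gamma^k$. This is the usual empirical complexity when each sample is a single state-action pair.

**Lipschitz Hypothesis.** The statement in [1] asks for Lipschitz continuity in the state-action pair. Under that literal reading the bound is false, as Appendix B shows. The contraction step in its proof requires Lipschitz continuity in the discriminator's *output*, and we assume this instead.

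**Theorem 2** (Theorem 3 of [1], corrected)**.** *Suppose that, on the set of values taken by the discriminators, $\log u$ and $\log(1-u)$ are $L$-Lipschitz and bounded in absolute value by $B$. Fix $(A,\kappa)=(2,3)$ or $(A,\kappa)=(4,9/4)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$V(w^*)-V(\widehat w)\le\sum_kc_k\left(AL\,\mathcal R_k+\kappa B\sqrt{\frac{\log(3/\delta)}{2n_k}}\right).\tag{4}$$
*In particular, with probability at least $1-\delta$,*
$$V(w^*)-V(\widehat w)\le4L(1+\alpha)\mathcal R_++4L(1-\alpha)\mathcal R_-+8L\mathcal R_\theta+4B\sqrt{\log(6/\delta)}\sum_k\frac1{\sqrt{n_k}}.\tag{5}$$

The proof is in Appendix A.2. Inequality (5) is the bound printed in [1]. The displayed steps (15) and (18)–(20) of that paper add up only to
$$\sum_kc_k\Big(8L\mathcal R_k+8B\sqrt{\log(6/\delta)/(2n_k)}\Big).$$
The choice $(2,3)$ has a short proof and already improves on this sum. The choice $(4,9/4)$ takes longer and is included to obtain the printed constants for all parameter values.

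## 6 Conclusion

In this work, we showed that vague feedback on a pair can be simulated from the label of its first member. This reduces the recovery theorem for VPIL to two equations with one unknown each. We also established the accompanying estimation error bound under a corrected Lipschitz hypothesis.

## A Proofs of the Theorems

In this appendix, we prove Theorem 1 and then Theorem 2.

### A.1 The Recovery Theorem

**Theorem 1.** *The datasets of Section 3.2 satisfy (2) and (3).*

*Proof.* By linearity of expectation, it suffices to consider one pair $(\tau,\tau')$. Given that both have a specified common label, they are i.i.d., so swapping them preserves their joint law. We may therefore break ties by any rule based on the labels.

Sort as follows: *send $\tau$ to $\Gamma^+$ if it is expert and to $\Gamma^-$ otherwise, and send $\tau'$ to the other dataset.* This sorts mixed pairs correctly, so it differs from the annotator only on ties. The destination of $\tau'$ is now independent of $\tau'$, and hence
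$$p_{\pi_+}=\alpha\,p_{\pi_{\mathsf E}}+(1-\alpha)\,\bar p,\qquad p_{\pi_-}=(1-\alpha)\,p_{\pi_{\mathsf{NE}}}+\alpha\,\bar p.\tag{6}$$
Substituting (1) into (6) gives (2). Adding the two equations gives $\bar p=(p_{\pi_+}+p_{\pi_-})/2$, and substituting this into (6) gives (3). $\square$

### A.2 The Estimation Error Bound

We use two published inequalities.

- **Bounded differences** [10]. Suppose a function $F$ of $n$ independent variables changes by at most $\kappa$ when one variable changes. Then $\Pr[F>\mathbb EF+\kappa\sqrt{n\xi/2}]\le e^{-\xi}$ for all $\xi>0$.
- **Contraction** [11, Lemma 26.9]. For a bounded set $H\subset\mathbb R^n$ and $L$-Lipschitz functions $\psi_i$, we have $\mathbb E\sup_{h\in H}\sum_i\sigma_i\psi_i(h_i)\le L\,\mathbb E\sup_{h\in H}\sum_i\sigma_ih_i$. It suffices that $\psi_i$ be $L$-Lipschitz on the values $h_i$, since it then extends to $\mathbb R$ with the same constant.

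**Lemma 1.** *Let $z_1,\dots,z_n$ be i.i.d., let each $f_w$ take values in $[0,1]$, and fix $w^*$. Put*
$$\mu_w=\mathbb Ef_w(z_1),\qquad G_w=n\mu_w-\sum_if_w(z_i),\qquad S=\mathbb E_\sigma\sup_w\sum_i\sigma_if_w(z_i).$$
*For either choice of $(A,\kappa)$ in Theorem 2 and any $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$\sup_wG_w-G_{w^*}\le AS+\kappa\sqrt{n\xi/2}.$$

*Proof.* The variable $G_{w^*}$ has mean zero and differences at most $1$. It therefore suffices to find $\Psi\ge\sup_wG_w-AS$ with $\mathbb E\Psi\le0$ and differences at most $\kappa-1$, and to apply bounded differences to $\Psi-G_{w^*}$.

For $I\subseteq[n]$, let $S_I$ denote $S$ with the sum restricted to $I$. For $i\in I$,
$$S_{I\setminus\{i\}}\le S_I\le S_{I\setminus\{i\}}+\tfrac12.\tag{7}$$
The left inequality is Jensen's inequality in $\sigma_i$. The right one follows on replacing $f_w(z_i)$ by $f_w(z_i)-\frac12$, which leaves $S_I$ unchanged.

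**The choice $(2,3)$.** Take $\Psi=\sup_wG_w-2S$. By (7), its differences are at most $1+1=2$. With an independent copy $(z_i')$ of the sample, the usual symmetrization gives
$$\mathbb E\sup_wG_w\le\mathbb E\sup_w\sum_i\big(f_w(z_i')-f_w(z_i)\big)=\mathbb E\sup_w\sum_i\sigma_i\big(f_w(z_i')-f_w(z_i)\big)\le2\,\mathbb ES.$$

**The choice $(4,9/4)$.** We allow sample points to be discarded at a price of $5/4$ each:
$$\Psi=\max_{I\subseteq[n]}\Big\{\sup_w\Big[n\mu_w-\sum_{i\in I}f_w(z_i)\Big]-4S_I-\tfrac54(n-|I|)\Big\}.$$
Taking $I=[n]$ shows that $\Psi\ge\sup_wG_w-4S$. By (7) and $f_w\ge0$, removing $i$ from $I$ lowers the expression in braces by at most $5/4$. Thus $\Psi$ exceeds the maximum over sets omitting $i$ by an amount in $[0,5/4]$. That maximum does not involve $z_i$, so the differences of $\Psi$ are at most $5/4$.

It remains to show that $\mathbb E\Psi\le0$. Draw $2n$ i.i.d. points $y_j$, indexed by $j=(i,u)\in[n]\times\{\pm1\}$. Select $z_i=y_{(i,\varepsilon_i)}$ using independent uniform signs $\varepsilon_i$. Let $I$ be the first maximizing set for this sample in a fixed ordering. Let $g_j$ indicate that $j$ is unselected, and let $b_j$ indicate that $j=(i,\varepsilon_i)$ with $i\in I$.

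The unselected points form an independent copy of the sample. By Jensen's inequality, it is thus enough to prove, for every fixed $(y_j)$, that
$$\mathbb E_\varepsilon\sup_w\sum_j(g_j-b_j)f_w(y_j)\le4\,\mathbb E_\varepsilon S_I+\tfrac54\,\mathbb E_\varepsilon(n-|I|).\tag{8}$$
Set $q_j=2\mathbb E_\varepsilon b_j\in[0,1]$ and $\lambda_j=q_j(2-q_j)\in[0,1]$, and define $r_j$ by
$$g_j-b_j=\lambda_j(2g_j-1)+r_j.$$
We bound the contributions of these two terms separately.

The remainder $r_j$ equals $1-\lambda_j$ if $j$ is unselected, which has probability $1/2$. It equals $\lambda_j$ if $j$ is selected and discarded, which has probability $(1-q_j)/2$. Otherwise it equals $\lambda_j-1\le0$. Therefore
$$\mathbb E_\varepsilon\max(r_j,0)=\frac{1-\lambda_jq_j}{2}=\frac{1-q_j}{2}\,(1+q_j-q_j^2)\le\frac54\cdot\frac{1-q_j}{2}.$$
Since $0\le f_w\le1$ and $\sum_j(1-q_j)/2=\mathbb E_\varepsilon(n-|I|)$, the remainders contribute at most the last term of (8).

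For the other term, note that $2g_{(i,u)}-1=-u\varepsilon_i$. Its contribution is therefore $T(\lambda)$, where
$$T(v)=\mathbb E_\sigma\sup_w\sum_{(i,u)}u\,\sigma_i\,v_{(i,u)}f_w(y_{(i,u)}).$$
The function $T$ is convex and positively homogeneous. With $v_j=(1-q_j/2)b_j$ we have $\lambda=4\,\mathbb E_\varepsilon v$, so $T(\lambda)\le4\,\mathbb E_\varepsilon T(v)$. For fixed $\varepsilon$, the vector $v$ has entries in $[0,1]$ and is supported on $\{(i,\varepsilon_i):i\in I\}$. Contraction then gives $T(v)\le S_I$, which proves (8). $\square$

**Theorem 2.** *Under the hypotheses stated in Section 5, each of the bounds (4) and (5) holds with probability at least $1-\delta$.*

*Proof.* Each dataset $\Gamma^k$ is i.i.d. Apply Lemma 1 to it with $\xi=\log(3/\delta)$ and
$$f_w(\tau)=-B^{-1}\,\mathbb E_{\widehat p_\tau}[\phi_k(D_w)]\in[0,1],$$
and write $G_w^k$ and $S^k$ for the resulting quantities. By the union bound, all three conclusions hold with probability at least $1-\delta$. No independence between the datasets is needed.

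We have $\widehat V(w)-V(w)=\sum_k(c_kB/n_k)G^k_w$. Since $\widehat V(\widehat w)\ge\widehat V(w^*)$,
$$V(w^*)-V(\widehat w)\le\sum_k\frac{c_kB}{n_k}\big(G^k_{\widehat w}-G^k_{w^*}\big)\le\sum_kc_k\left(A\,\frac{BS^k}{n_k}+\kappa B\sqrt{\frac{\xi}{2n_k}}\right).$$
Jensen's inequality moves the expectations over $\widehat p_{\tau_i}$ outside the supremum in $S^k$, and contraction then gives $BS^k/n_k\le L\mathcal R_k$. This proves (4).

For (5), take $(A,\kappa)=(4,9/4)$ and use $\mathcal R_k\ge0$, $c_k\le2$, and $9/(2\sqrt2)<4$. $\square$

## B The Lipschitz Hypothesis

We show that (5) can fail if $L$ is a Lipschitz constant in the state-action pair. Take $N$ absorbing states $M,2M,\dots,NM\in\mathbb R$ with a uniform initial state. Let the discriminators be the constant $1/2$ and all functions of the state with values in $\{1/4,3/4\}$. The literal hypotheses of [1] hold with $B=\log4$ and $L=(\log3)/M$.

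Every policy has a uniform state marginal. Hence $V=(1+\alpha)\log(1/4)$ for the discriminator $1/2$, and $V=(1+\alpha)\log(3/16)$ for every other one.

Let each dataset have size $n$, and take $N>9n^2$. With probability greater than $1/2$, the $3n$ trajectories occupy distinct states. On this event, every empirical maximizer equals $3/4$ on $\Gamma^\theta\cup\Gamma^-$ and $1/4$ on $\Gamma^+$, so
$$V(w^*)-V(\widehat w)=(1+\alpha)\log(4/3).$$
For $\delta=1/2$, however, the right side of (5) is at most $16L+12B\sqrt{(\log12)/n}$, because $\mathcal R_k\le1$. This is smaller than $\log(4/3)$ once $M$ and $n$ are large.
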